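\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Cx}{\mathbb{C}}
\newcommand{\T}{\mathcal{T}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{\LARGE \bf Exact Divergence Rate of the Perturbative\\
Time-Transformation for Systems with Sinusoidal Delay}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A time-varying delay can be made constant by a change of time that solves an Abel equation. For periodic delays, this time-transformation was recently expanded to second order in the amplitude of the delay variation. We determine how far the expansion can be continued for a sinusoidal delay. If the ratio of the mean delay to the period is irrational, then the expansion exists to all orders. We prove that it diverges, in the uniform norm on the initial interval, for every such ratio and every nonzero amplitude. We also find the exact upper growth rate of its coefficients, including the constant. In particular, its Gevrey order is half the irrationality exponent of the ratio. The key step is a lower bound on the error in the Abel equation that is uniform over all resonances. The same bound shows that every $p/q$ Arnold tongue of the sine circle map with coupling $0<\mu\le 1/2$ has width at least $(c\mu)^q$, where $c>0$ is an absolute constant.
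\end{abstract}

\section{Introduction}

Many stability tests require a constant delay. They can be applied to a time-varying delay after a change of time $t=h(\lambda)$, where $h$ solves an Abel equation \cite{brunner,nah,kisole}. Usually $h$ is available only numerically. Chun, Kisole, Peet, and Seiler \cite{chun} used Fourier series to compute the terms $h_0,h_1,h_2$ of an expansion $h=\sum_n\epsilon^nh_n$ for delays with a periodic part of small amplitude $\epsilon$. Their worked example is
\begin{align}
\label{eq:delay}
\tau(t)=\tau_0+\epsilon\sin(\omega t).
\end{align}
It is natural to ask whether more terms make the approximation arbitrarily accurate at a fixed small amplitude.

The question involves small divisors. The map $t\mapsto t-\tau(t)$ is a circle map, and its mode-locking regions, the Arnold tongues, obstruct well-behaved time-transformations \cite{otto,muller}. Resonances have long been recognized as an obstacle to convergence for circle maps \cite{arnold61}. Marmi and Sauzin \cite{marmi} obtained Gevrey expansions in the frequency for the linearized equation, and described their divergence at quadratic irrationals in arithmetic terms. For related nonlinear problems, there are Gevrey upper bounds \cite{bustamante} and divergence theorems for generic systems \cite{krikorian,koval}. A sharp result for one given system must also exclude cancellations that could make its resonances unusually weak.

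The strength of the resonance $p/q$ can be measured by the width of its tongue. For \eqref{eq:delay} and fixed $p/q$, the width has order exactly $\epsilon^q$ as $\epsilon\to0$ \cite{arnold83,broer,banerjee2}. There are also exponential upper bounds along continued fraction convergents \cite{banerjee1} and asymptotics along special sequences of fractions \cite{davie}. Here we need a lower bound that is uniform in both $p/q$ and $\epsilon$. We know of no earlier bound of this kind.

The main contribution of this paper is an exact growth formula for the expansion of \cite{chun} with the delay \eqref{eq:delay}. Assume that $\alpha:=\omega\tau_0/2\pi$ is irrational. For $\sigma\ge1$, define
\begin{align*}
L_\sigma:=\limsup_{q\to\infty}\frac{1}{q^{2\sigma-1}\dist(q\alpha,\Z)}\in[0,\infty].
\end{align*}
With the uniform norm on the initial interval, we prove
\begin{align}
\label{eq:main}
\limsup_{n\to\infty}\Big(\frac{\log n}{n}\Big)^{\sigma}\|h_n\|^{\frac1n}
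=\frac{\omega}{e^{\sigma}}\sqrt{\frac{L_\sigma|\cot\pi\alpha|}{8\pi}}.
\end{align}
Hurwitz's theorem gives $L_1\ge\sqrt5$, so the series diverges for every irrational $\alpha$ and every $\epsilon\neq0$. Section~\ref{sc:prelim} constructs the expansion to all orders. Section~\ref{sc:main} proves the uniform resonance bound and then \eqref{eq:main}. Section~\ref{sc:pipeline} bounds the tongue widths from below and relates them to the stability analysis in \cite{chun}. Examples and conclusions follow in Sections~\ref{sc:examples} and~\ref{sc:conclusion}.

\subsection*{Notation}
The imaginary unit is $i$, and $g^k$ is the $k$-th iterate of a map $g$. For a $2\pi$-periodic function $f$, we write $\langle f\rangle$ for its mean, $\|f\|$ for its supremum norm on $\R$, and $\|f\|_W$ for the sum of the moduli of its Fourier coefficients. Also, $\|f\|_{C^1}:=\|f\|+\|f'\|$. The truncation of a formal power series $f$ after order $n$ is $f^{[n]}$. The letter $C$ denotes a constant that may change from line to line.

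\section{Problem Formulation and Preliminaries}
\label{sc:prelim}

Consider $\dot x(t)=A_0x(t)+A_1x(t-\tau(t))$ with the delay \eqref{eq:delay}, where $\tau_0,\omega>0$. Fix $\tau^*>0$. A time-transformation is a strictly increasing $C^1$ function on $[-\tau^*,\infty)$ such that $h(0)=0$ and
\begin{align}
\label{eq:abel}
h(\lambda)-\tau(h(\lambda))=h(\lambda-\tau^*),\quad\forall\lambda\ge0.
\end{align}
The function $x\circ h$ then solves an equation with the constant delay $\tau^*$, in which both state matrices are multiplied by $\dot h(\lambda)$.

We remove the units by setting $a:=\omega\tau_0=2\pi\alpha$, $\mu:=\epsilon\omega$, $y(s):=\omega h(\tau^*s)$, and
\begin{align*}
g(z):=z-a-\mu\sin z.
\end{align*}
The conditions on $h$ become
\begin{align}
\label{eq:abely}
g(y(s))=y(s-1),\qquad y(0)=0.
\end{align}
By the \emph{perturbative expansion} we mean a formal solution $y(s)=as+\sum_{n\ge1}\mu^ny_n(s)$ in which each $y_n$ is a polynomial in $s$ whose coefficients are continuous functions of $s$ with period $2\pi/a$. The terms in \cite{chun} have this form. In the original units, $h_n(\lambda)=\omega^{n-1}y_n(\lambda/\tau^*)$. The norms $\|h_n\|$ and $\|y_n\|$ are suprema over $[-\tau^*,0]$ and $[-1,0]$, respectively.

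To construct the expansion, take a parameter $b\in\Cx$ and consider the Lindstedt equation
\begin{align}
\label{eq:lind}
u(\theta)-u(\theta-b)-S=\mu\sin(\theta+u(\theta)).
\end{align}
The unknowns are formal series $u=\sum_{n\ge1}\mu^nu_n(\theta;b)$, with $\langle u_n\rangle=0$, and $S=\sum_{n\ge1}\mu^nS_n(b)$. By induction, the order $n$ term on the right is a trigonometric polynomial of degree at most $n$. Its mean determines $S_n$. Dividing its $k$-th harmonic by $1-e^{-ikb}$, for $0<|k|\le n$, determines $u_n$. Thus $u_n$ and $S_n$ are holomorphic in $b$ wherever these divisors are nonzero. The first terms are $S_1=0$ and
\begin{align*}
u_1=-\frac{\cos(\theta+b/2)}{2\sin(b/2)},\qquad S_2=\tfrac14\cot(b/2).
\end{align*}
For irrational $\alpha$, define $\kappa:=-\frac14\cot\pi\alpha$, and note that $\kappa\ne0$.

\begin{lemma}
\label{lem:formal}
Let $\alpha$ be irrational. The perturbative expansion exists and is unique. It has the form
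\begin{align}
\label{eq:structure}
y(s)=H(\beta s+\theta_0),\qquad g(H(\theta))=H(\theta-\beta),
\end{align}
where $\beta$, $\theta_0$, and $H$ are real formal series in $\mu$ such that:
\begin{itemize}
\item $\beta=a+\kappa\mu^2+\cdots$ is even, and $\theta_0$ has no constant term;
\item $H(\theta)=\theta+\sum_{n\ge1}\mu^nH_n(\theta)$, where $H_n$ is a trigonometric polynomial of degree at most $n$ with mean zero;
\item $H_n(\theta+\pi)=(-1)^nH_n(\theta)$.
\end{itemize}
\end{lemma}

\begin{proof}
No divisor vanishes at $b=a$. Solve $\beta+S(\beta)=a$ formally, set $H(\theta)=\theta+u(\theta;\beta)$, and solve $H(\theta_0)=0$ formally. Then \eqref{eq:lind} gives the second identity in \eqref{eq:structure}, and the first defines a solution of \eqref{eq:abely} for all real $s$. The parity statements hold because \eqref{eq:lind} is invariant under $(\theta,\mu)\mapsto(\theta+\pi,-\mu)$.

Suppose two expansions agree below order $n$. By \eqref{eq:abely}, the difference of their $n$-th terms has period $1$. It is therefore bounded, so it contains no positive power of $s$ and also has period $2\pi/a=1/\alpha$. Hence it is constant, and it vanishes at $s=0$.
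\end{proof}

The next lemma is a finite-order form of the estimate behind Arnold's linearization theorem \cite{arnold61}. Its proof is the standard Newton iteration, applied to formal series as in \cite{bustamante}.

\begin{lemma}
\label{lem:kam}
For any $\gamma,\nu>0$ there is a constant $C$ with the following property. If $|\im b|\le1/N$ and $|1-e^{-ikb}|\ge\gamma|k|^{-\nu}$ for $0<|k|\le N$, then
\begin{align*}
|S_n(b)|+\|u_n(\cdot\,;b)\|_W\le C^n,\quad 1\le n\le N.
\end{align*}
\end{lemma}

\begin{proof}
Use the submultiplicative norm $\|f\|_r:=\sum_nr^n\|f_n\|_W$, and write $f_-(\theta):=f(\theta-b)$. In every series below, the term of order $n$ has degree at most $n$. Up to order $N$, the shift $f\mapsto f_-$ therefore has norm at most $e$.

Let $m<N$ be a power of two and $m':=\min(2m,N)$. In this proof, $(u,S)$ is the solution truncated after order $m$, and $(v,\hat S)$ collects its terms of orders $m+1,\dots,m'$. The error
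\begin{align*}
E:=u-u_--S-\mu\sin(\theta+u)
\end{align*}
consists of the terms of $-\mu\sin(\theta+u)$ of order greater than $m$. Set $V:=1+u'$ and work modulo $\mu^{m'+1}$. Then
\begin{align*}
(1-\mu\cos(\theta+u))v-v_-&=\hat S-E,\\
(1-\mu\cos(\theta+u))V-V_-&=E'.
\end{align*}
Put $v=Vw$. The product $E'w$ vanishes to this order, so
\begin{align}
\label{eq:newton}
w-w_-=(\hat S-E)/V_-,\qquad\langle Vw\rangle=0.
\end{align}

Suppose $\|u'\|_r\le1/10$. Then $\|E\|_r\le re^{\|u\|_r}\le2r$ and $\|1/V_--1\|_r\le1/2$. The mean of the first equation in \eqref{eq:newton} gives $\hat S=\langle E/V_-\rangle/\langle1/V_-\rangle$. Its other harmonics give $w-\langle w\rangle$, at the cost of a factor $(2m)^\nu/\gamma$. The second equation gives $\langle w\rangle$, since $\langle V\rangle=1$. Hence $\|v'\|_r+\|\hat S\|_r\le Cm^{\nu+1}r$. These series start after order $m$, so at the radius $r'=r\exp(-m^{-1/2})$ we have
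\begin{align*}
\|v'\|_{r'}+\|\hat S\|_{r'}\le Cm^{\nu+1}e^{-\sqrt m}\,r.
\end{align*}
The factors on the right are summable over $m=1,2,4,\dots$, and $\|u_1'\|_W\le1/\gamma$. Thus a small initial radius $r_0=r_0(\gamma,\nu)$ keeps $\|u'\|_r+\|S\|_r\le1/10$ at every step. All radii exceed $e^{-4}r_0$, which proves the claim.
\end{proof}

\section{Main Result: Growth of the Coefficients of $h$}
\label{sc:main}

The frequency $\beta\approx a+\kappa\mu^2$ reaches a nearby resonance $2\pi p/q$ at a real or an imaginary value of $\mu$, depending on the side from which $p/q$ approximates $\alpha$. We first show that the second equation in \eqref{eq:structure} cannot be solved too accurately at either kind of point. We then prove the two inequalities in \eqref{eq:main}.

\subsection{Error at a Resonance}

The proof of the next theorem uses the fact that pushing forward a quadratic differential does not increase its $L^1$ norm. This is Thurston's contraction principle \cite{douady}, which Epstein \cite{epstein} applied to differentials with poles on periodic orbits. We need a lower bound for the lost mass with the correct power of $\mu$.

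\begin{theorem}
\label{thm:res}
For each $\Gamma\ge2$ there is a constant $c_0>0$ with the following property. Let $a\in\R$, let $p$ and $q\ge1$ be integers, and let $0<|\mu|\le1/2$. Let $H\in C^1(\R,\Cx)$ satisfy $H(\theta+2\pi)=H(\theta)+2\pi$. Assume that, for all $\theta$:
\begin{itemize}
\item[(i)] either $\mu$ and $H$ are real, or $\mu$ is purely imaginary and $H(\theta+\pi)=\overline{H(\theta)}+\pi$;
\item[(ii)] $|\im H|\le1/2$, $\re H'\ge\Gamma^{-q}$, and $|H'|\le\Gamma^q$;
\item[(iii)] $\Gamma^{-1}\le\re H'(\theta+\pi/q)/\re H'(\theta)\le\Gamma$.
\end{itemize}
Then $E(\theta):=g(H(\theta))-H(\theta-2\pi p/q)$ satisfies
\begin{align}
\label{eq:res}
\|E\|_{C^1}\ge\frac{(c_0|\mu|)^q}{\log(1/|\mu|)}.
\end{align}
\end{theorem}

\begin{proof}
Constants in this proof depend only on $\Gamma$. It suffices to prove the lower bound for any $\delta\in(0,1]$ with $\|E\|_{C^1}\le\delta$.

View $g$ as a map of the cylinder $X:=\Cx/2\pi\Z$. Integrals over $X$ are with respect to area. There are two critical points $\pm z_*$, given by $\cos z_*=1/\mu$. They satisfy $|\im z_*|>1$ and $g''(\pm z_*)=\pm\mu\sin z_*$, where $|\mu\sin z_*|^2=|1-\mu^2|\in[\frac34,\frac54]$. The critical values satisfy $|\im g(\pm z_*)|\le C\log(1/|\mu|)$. Also, $|g'|\ge2/5$ on $|\im z|\le1/2$.

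\emph{Step 1: A test function.} For $\theta\in\R$ and $j\in\Z/2q\Z$, set $\theta_j:=\theta+\pi j/q$, $z_j:=H(\theta_j)\in X$, and
\begin{align*}
\rho_j:=\frac{(-1)^j}{H'(\theta_j)}\Big(\sum_{k\equiv j\ (\mathrm{mod}\ 2)}\frac1{H'(\theta_k)}\Big)^{-1}.
\end{align*}
Assumption (ii) gives $\re(1/H')\ge\Gamma^{-3q}$, and hence $C^{-q}\le|\rho_j|\le C^q$. Define
\begin{align*}
Q(z):=\sum_j\rho_jK(z-z_j),\qquad K(z):=\tfrac12\cot(z/2).
\end{align*}
Since $\sum_j\rho_j=0$, the function $Q$ decays exponentially at both ends of $X$ and is integrable.

We now choose $\theta$. A trigonometric identity gives
\begin{align*}
\chi(\theta):=Q(z_*)+Q(-z_*)=-\sum_j\rho_j\frac{\mu\sin z_j}{1-\mu\cos z_j}.
\end{align*}
Shifting the index shows that $\chi(\theta+\pi/q)=-\chi(\theta)$. If $\mu$ is real, then $\chi$ is real. If $\mu$ is imaginary, then (i) gives $\overline{\chi(\theta)}=\chi(\theta+\pi)=(-1)^q\chi(\theta)$. In each case $\chi$ takes its values in a single line, $\R$ or $i\R$. By the intermediate value theorem, we can fix $\theta$ so that
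\begin{align}
\label{eq:chi}
Q(z_*)+Q(-z_*)=0.
\end{align}

\emph{Step 2: Little mass is lost.} Define the pushforward
\begin{align*}
\hat Q(w):=\sum_{z\in X:\ g(z)=w}\frac{Q(z)}{g'(z)^2}.
\end{align*}
A change of variables gives, for every measurable $U\subset X$,
\begin{align}
\label{eq:contract}
\int_U|\hat Q|\le\int_{g^{-1}(U)}|Q|.
\end{align}
Since $|g'|\to\infty$ at both ends, lifts of paths of finite length cannot escape to an end. Thus $g$ is a covering of $X$, branched only at $\pm z_*$. The sum defining $\hat Q$ converges in $L^1$, so it is holomorphic except at the points $g(z_j)$ and $g(\pm z_*)$. Integrability implies that its poles are simple and that it vanishes at both ends. Computing the residues in local coordinates gives
\begin{align*}
\hat Q(w)&=\sum_j\frac{\rho_j}{g'(z_j)}K(w-g(z_j))\\
&\quad+\sum_{\pm}\frac{Q(\pm z_*)}{g''(\pm z_*)}K(w-g(\pm z_*)),
\end{align*}
and the coefficients in this formula sum to zero.

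The definition of $E$ gives $g(z_j)=z_{j-2p}+E(\theta_j)$ and $g'(z_j)H'(\theta_j)=H'(\theta_{j-2p})+E'(\theta_j)$. The shift $j\mapsto j-2p$ preserves parity, so
\begin{align*}
|\rho_j/g'(z_j)-\rho_{j-2p}|\le C^q\delta.
\end{align*}
The zero sum of the coefficients now gives $|Q(z_*)-Q(-z_*)|\le C^q\delta$. Together with \eqref{eq:chi}, this yields $|Q(\pm z_*)|\le C^q\delta$.

Next, use the identity
\begin{align*}
K(w-z)-K(w-z')=\frac{\sin\frac{z-z'}2}{2\sin\frac{w-z}2\sin\frac{w-z'}2}.
\end{align*}
If $d=|z-z'|\le1$, its $L^1$ norm in $w$ is at most $Cd\log(e/d)$. By the triangle inequality, the norm is at most $C(1+d)$ for any $d$. Write $\hat Q-Q$ as
\begin{align*}
\sum_j\rho_{j-2p}\big[K(w-g(z_j))-K(w-z_{j-2p})\big]
\end{align*}
plus a remainder. The remainder is a combination of kernels whose coefficients have size at most $C^q\delta$ and sum to zero. We may therefore subtract $K(w-z_0)$ from each of its kernels. It follows that
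\begin{align}
\label{eq:Delta}
\Delta:=\int_X|\hat Q-Q|\le C^q\delta\log\frac1{\delta|\mu|}.
\end{align}
Let $X_t:=\{z\in X:|\im z|>t\}$. Applying \eqref{eq:contract} to $U=X\setminus X_t$ gives
\begin{align}
\label{eq:tail}
\int_{g^{-1}(X_t)}|Q|\le\int_{X_t}|Q|+\Delta.
\end{align}

\emph{Step 3: The decay of $Q$ is limited.} For $t\ge1$, let $M(t):=\max_{|\im z|=t}|Q(z)|$. We claim that
\begin{align}
\label{eq:M}
M(1)\le C^q,\qquad M(t)\ge C^{-q}e^{-qt}.
\end{align}
The first bound follows from (ii). For the second, let $\Pi(z):=\prod_j2\sin\frac{z-z_j}2$. The product $Q\Pi$ is holomorphic on $X$, and $|\Pi|\le C^qe^{qt}$ on $|\im z|=t$. Put $x_j:=\re z_j$. The maximum principle gives, for every $k$,
\begin{align}
\label{eq:prod}
|\rho_k|\prod_{j\ne k}\big|2\sin\tfrac{x_k-x_j}2\big|\le|(Q\Pi)(z_k)|\le C^qe^{qt}M(t).
\end{align}
The function $\log|2\sin(x/2)|$ has mean zero. Hence some real $x$ satisfies $\prod_j|2\sin\frac{x-x_j}2|\ge1$. Let $x_k$ be the point nearest to $x$ on $\R/2\pi\Z$. By (iii), neighboring gaps between the points $x_j$ have ratio at most $\Gamma$. Both gaps next to $x_k$ thus have length at least $\dist(x,x_k)/\Gamma$. Consequently $\dist(x,x_j)\le(1+\Gamma)\dist(x_k,x_j)$ for $j\ne k$. The product in \eqref{eq:prod} is at least $C^{-q}$ for this $k$, which proves \eqref{eq:M}.

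\emph{Step 4: Some mass must be lost.} For $t\ge2$, define $\ell(t):=\log(M(t-1)/M(t))$. The three circles theorem shows that $\log M$ is convex, so $\ell$ is nonincreasing. The Schwarz lemma in the variables $e^{\pm iz}$ shows that $e^tM(t)$ is nonincreasing. Hence
\begin{align}
\label{eq:schwarz}
\ell(t)\ge1,\qquad\int_{X_t}|Q|\le4\pi M(t).
\end{align}

Take the circle $\im z=t$ or $\im z=-t$ on which $M(t)$ is attained. Let $\Omega$ be any disk of radius $1/2$ centered on this circle, and let $\Omega'$ be the concentric disk of radius $1/4$. We have $|Q|\le M(t-1)$ in the band of half-width $1$ about the circle. The two constants theorem in this band gives
\begin{align*}
M(t)\le M(t-1)^{1-\eta}\big(\sup\nolimits_{\Omega'}|Q|\big)^\eta,
\end{align*}
where $\eta\in(0,1)$ is absolute because the geometry is fixed. The mean value inequality then gives
\begin{align}
\label{eq:disk}
\int_\Omega|Q|\ge\frac\pi{16}M(t)e^{-\ell(t)/\eta}.
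\end{align}

Set $J:=\lceil2/\eta\rceil+10$ and $t_0:=\log(4(J+2)/|\mu|)$, and let $t\ge t_0$. On the upper circle, choose the center $\zeta$ of $\Omega$ so that $\mu e^{-i\zeta}/(2i)=i|\mu|e^t/2$. Since $\re e^{-iv}>1/2$ for $|v|\le1/2$, every $z\in\Omega$ satisfies
\begin{align*}
\im g(z)\ge t-1+|\mu|e^t/4>t+J.
\end{align*}
On the lower circle, use the center $-\zeta$ and the identity $g(-z)=-g(z)-2a$. In both cases $\Omega\subset g^{-1}(X_{t+J})$. Equations \eqref{eq:tail}, \eqref{eq:schwarz}, and \eqref{eq:disk} yield
\begin{align}
\label{eq:loss}
\Delta\ge\frac\pi{16}M(t)e^{-\ell(t)/\eta}-4\pi M(t+J).
\end{align}

Let $t$ be the first of $t_0,t_0+J,t_0+2J,\dots$ with $\ell(t+J)\ge\ell(t)/2$. It exists because $\ell\ge1$. Then
\begin{align*}
M(t+J)\le M(t)e^{-J\ell(t)/2}\le e^{-5}M(t)e^{-\ell(t)/\eta}.
\end{align*}
At each earlier step $\ell$ is at least halved, so $M(t)\ge M(t_0)e^{-2J\ell(t_0)}$. Since $e^5>128$, \eqref{eq:loss} gives
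\begin{align*}
\Delta\ge\frac\pi{32}M(t_0)e^{-3J\ell(t_0)}.
\end{align*}
By convexity and \eqref{eq:M},
\begin{align*}
\ell(t_0)\le\frac{\log(M(1)/M(t_0))}{t_0-1}\le Cq.
\end{align*}
Using \eqref{eq:M} once more, we conclude that $\Delta\ge(|\mu|/C)^q$.

Finally, put $d:=\delta|\mu|$. By \eqref{eq:Delta}, $\delta\log(1/d)\ge(|\mu|/C)^q$. Thus $\sqrt d\ge d\log(1/d)\ge(|\mu|/C)^{q+1}$, and so $\log(1/d)\le Cq\log(1/|\mu|)$. Substituting this into the bound for $\delta\log(1/d)$ proves \eqref{eq:res}.
\end{proof}

\subsection{Lower Bound}

Fix an irrational $\alpha$ and $\sigma\ge1$. For a formal series $f=\sum_n\mu^nf_n$, define its type by
\begin{align*}
\T(f):=\limsup_{n\to\infty}\Big(\frac{\log n}n\Big)^\sigma\|f_n\|^{1/n}.
\end{align*}
Also define $c_*\in[0,\infty]$ by
\begin{align}
\label{eq:cstar}
c_*^2:=\liminf_{q\to\infty}\frac{q^{2\sigma}}{|\kappa|}\min_{p\in\Z}\Big|a-\frac{2\pi p}q\Big|=\frac{2\pi}{|\kappa|L_\sigma}.
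\end{align}
Formula \eqref{eq:main} is equivalent to $\T(y)=e^{-\sigma}/c_*$.

\begin{theorem}
\label{thm:lower}
For irrational $\alpha$ and $\sigma\ge1$, the perturbative expansion satisfies $\T(y)\ge e^{-\sigma}/c_*$.
\end{theorem}

\begin{proof}
We may assume that $\T(y)$ and $c_*$ are finite. Fix $B>\T(y)$ and set
\begin{align*}
r_n:=B^{-1}(\log n/n)^\sigma.
\end{align*}
Note that $nr_n=O(\log n)$ and $nr_n^2\to0$. If $\T(f)<B$, then $\|f_m\|\le C\vartheta^mr_m^{-m}$ for some $\vartheta<1$ and all $m\ge3$. The sequence $r_m$ decreases for $m\ge3$. Hence, for each fixed $k\ge1$,
\begin{align}
\label{eq:trunc}
\sum_{m=k}^n\|f_m\||\mu|^m=O(|\mu|^k)\quad\text{for }|\mu|\le r_n,
\end{align}
uniformly in $n\ge3$. The first two steps transfer the bound on $y$ to $\beta$ and $H$. The third applies Theorem~\ref{thm:res}.

\emph{Step 1: A longer time interval.} For small complex $\mu$, use the coordinate $z=\theta+\mu u_1(\theta;a)$. In this coordinate $g$ and its local inverse are $\theta\mapsto\theta\mp a+O(\mu^2)$, uniformly on $|\im\theta|\le1$. Fix $\Lambda>0$. For $s\in[-1,0]$, integers $|m|\le\Lambda n+1$, and large $n$, it follows from \eqref{eq:trunc} that $g^{-m}(y^{[n]}(s))$ is holomorphic on $|\mu|\le r_n$ and satisfies
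\begin{align*}
g^{-m}(y^{[n]}(s))=a(s+m)+O(r_n+nr_n^2).
\end{align*}
By \eqref{eq:abely}, its $n$-th Taylor coefficient is $y_n(s+m)$. Cauchy's estimate gives, for large $n$,
\begin{align}
\label{eq:long}
|y_n(s)|\le r_n^{-n}\quad\text{for }|s|\le\Lambda n.
\end{align}

\emph{Step 2: Recovery of $\beta$ and $H$.} Consider the formal series
\begin{align*}
Y(\xi,\theta):=H(\theta+\theta_0+(\beta-a)\xi).
\end{align*}
For $n\ge1$, its coefficient $Y_n$ is a polynomial in $\xi$ and a trigonometric polynomial in $\theta$, of degree at most $n$ in each. By \eqref{eq:structure}, $Y_n(s,\theta)=y_n(s)$ at all nodes $s\in(\theta+2\pi\Z)/a$.

For $\xi\in\{0,1\}$, interpolate at the $2n+1$ consecutive nodes centered at the node nearest to $\xi$. After rescaling, the nodes are $-n,\dots,n$ and the evaluation point $x$ has $|x|\le1/2$. Each Lagrange weight satisfies
\begin{align*}
\prod_{|j|\le n,\ j\ne k}\frac{|x-j|}{|k-j|}\le\frac{(n!)^2}{(n+k)!\,(n-k)!}\le1.
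\end{align*}
Thus \eqref{eq:long}, with $\Lambda>2\pi/a$, gives $\|Y_n(\xi,\cdot)\|\le(2n+1)r_n^{-n}$ for large $n$. The mean of $Y(\xi,\theta)-\theta$ over $\theta$ is $\theta_0+(\beta-a)\xi$. Therefore $\theta_0$, $\beta$, and $Z:=Y(0,\cdot)$ have type at most $B$. Since $B>\T(y)$ was arbitrary, they have type at most $\T(y)$.

Formally, $H(\theta)=Z(\theta-\theta_0)$. A trigonometric polynomial $f$ of degree at most $n$ satisfies
\begin{align}
\label{eq:bern}
|f(z)|\le e^{n|\im z|}\|f\|,\qquad\|f'\|\le n\|f\|.
\end{align}
By \eqref{eq:trunc} and \eqref{eq:bern}, the function $Z^{[n]}(\theta-\theta_0^{[n]})-\theta$ is bounded by $e^{O(nr_n)}\le n^{C}$ for real $\theta$, $|\mu|\le r_n$, and large $n$. Cauchy's estimate gives $\T(H)\le B$. Since $B$ was arbitrary, $H$ has type at most $\T(y)$. By \eqref{eq:bern}, so does $H'$.

\emph{Step 3: Evaluation at a resonance.} Fix $c>c_1>c_*$, and suppose for contradiction that $Bc<e^{-\sigma}$. By \eqref{eq:cstar}, there are fractions with arbitrarily large $q$ such that
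\begin{align*}
0<|a-2\pi p/q|\le|\kappa|c_1^2q^{-2\sigma}.
\end{align*}
Choose the order $n:=\lfloor q\log q\rfloor$. Then $r_n=(1+o(1))B^{-1}q^{-\sigma}$, so $cq^{-\sigma}<r_n$ for large $q$. The truncation $\beta^{[n]}$ is a real polynomial in $\mu^2$. By \eqref{eq:trunc}, it equals $a+\kappa\mu^2+O(\mu^4)$ on $|\mu|\le r_n$. The intermediate value theorem gives a real or purely imaginary $\mu_q$ with
\begin{align*}
\beta^{[n]}(\mu_q)=2\pi p/q,\qquad0<|\mu_q|\le cq^{-\sigma}.
\end{align*}

Consider the error
\begin{align*}
E(\theta;\mu):=g(H^{[n]}(\theta))-H^{[n]}(\theta-\beta^{[n]}).
\end{align*}
On $|\mu|\le r_n$ we have $n|\im\beta^{[n]}|=o(1)$. Hence \eqref{eq:trunc} and \eqref{eq:bern} bound $E$ and $\partial_\theta E$ there, uniformly in $n$ and real $\theta$. Both are holomorphic in $\mu$ and vanish through order $n$ at $\mu=0$. The Schwarz lemma gives
\begin{align*}
\|E(\cdot\,;\mu_q)\|_{C^1}\le C(|\mu_q|/r_n)^n.
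\end{align*}

At $\mu=\mu_q$, the function $H^{[n]}$ differs from the identity by $o(1)$ in $C^1$. It satisfies assumption (i) of Theorem~\ref{thm:res} by the parity statement in Lemma~\ref{lem:formal}. For large $q$, it satisfies (ii) and (iii) with $\Gamma=2$. Since $1/\log(1/|\mu_q|)\ge|\mu_q|$, we obtain
\begin{align*}
c_0^q|\mu_q|^{q+1}\le C(|\mu_q|/r_n)^n.
\end{align*}
Because $n>q+1$, this remains true when $|\mu_q|$ is increased to $cq^{-\sigma}$. Take logarithms, divide by $q\log q$, and let $q\to\infty$. The result is $-\sigma\le\log(Bc)$, a contradiction. Hence $Bc\ge e^{-\sigma}$ whenever $B>\T(y)$ and $c>c_*$.
\end{proof}

\subsection{Matching Upper Bound}

\begin{theorem}
\label{thm:upper}
For irrational $\alpha$ and $\sigma\ge1$, the perturbative expansion satisfies $\T(y)\le e^{-\sigma}/c_*$. Hence \eqref{eq:main} holds.
\end{theorem}

\begin{proof}
We may assume $c_*>0$. Fix $0<c<c_1<c_2<c_3<c_*$. For large $N$, let $R_N:=cN^{-\sigma}$. Let $\mathcal D_N'\subset\mathcal D_N$ be the closed disks centered at $a$ with radii $|\kappa|c_1^2N^{-2\sigma}$ and $|\kappa|c_2^2N^{-2\sigma}$.

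First, we bound the divisors. By \eqref{eq:cstar}, there is a $k_0$ such that, for $b\in\mathcal D_N$ and $k_0\le k\le N$,
\begin{align*}
\dist(kb,2\pi\Z)\ge|\kappa|(c_3^2-c_2^2)k^{1-2\sigma}.
\end{align*}
For $1\le k<k_0$ and large $N$, this distance is bounded below by irrationality. Also $|\im b|\le1/N$ for large $N$. Thus Lemma~\ref{lem:kam} applies on $\mathcal D_N$ with $\nu=2\sigma-1$ and with $\gamma$ independent of $N$.

Next, we build a holomorphic approximation on $|\mu|\le R_N$. Define
\begin{align*}
F_N(b):=a-\sum_{k\le N}\mu^kS_k(b),\quad
U_N(\theta;b):=\sum_{k\le N}\mu^ku_k(\theta;b).
\end{align*}
Lemma~\ref{lem:kam} gives $F_N(b)=a+\kappa\mu^2+o(N^{-2\sigma})$ uniformly on $\mathcal D_N$. Hence $F_N$ maps $\mathcal D_N'$ into its interior, and its derivative there is $o(1)$ by Cauchy's estimate. It has a unique fixed point $\beta^{(N)}$ in $\mathcal D_N'$, which is holomorphic in $\mu$.

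Similarly, $U_N=O(R_N)$ for $|\im\theta|\le3$ and $b\in\mathcal D_N$. For $|\im\theta|\le2$ and $b\in\mathcal D_N'$, it follows that
\begin{align}
\label{eq:lip}
\partial_\theta U_N=O(R_N),\qquad\partial_bU_N=O(N^{2\sigma}).
\end{align}
Let $\theta^{(N)}$ be the fixed point of the contraction $\theta\mapsto-U_N(\theta;\beta^{(N)})$ on $|\theta|\le1$. For $s\in[-1,0]$, set
\begin{align*}
y^{(N)}(s):=\varphi+U_N(\varphi;\beta^{(N)}),\quad\varphi:=\beta^{(N)}s+\theta^{(N)}.
\end{align*}
This is the construction in Lemma~\ref{lem:formal} with the terms of $u$ and $S$ beyond order $N$ removed. Hence $y^{(N)}$ agrees with $y$ through order $N$.

The same estimates hold for $F_{N-1}$ and $U_{N-1}$ on the same sets. These functions differ from $F_N$ and $U_N$ by at most $(CR_N)^N$. The contraction property and \eqref{eq:lip} therefore give
\begin{align*}
\|y^{(N)}-y^{(N-1)}\|\le(CR_N)^N\quad\text{for }|\mu|\le R_N.
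\end{align*}
Fix a large $N_0$, and write $y^{(n)}$ as $y^{(N_0)}$ plus these differences. Apply Cauchy's estimate to each term on its own disk:
\begin{align}
\label{eq:telescope}
\|y_n\|\le CR_{N_0}^{-n}+\sum_{N=N_0+1}^nC^NR_N^{N-n}.
\end{align}

Finally, each summand in \eqref{eq:telescope} has the form $c^{-n}e^{\sigma\psi}$ with $\psi=(n-N)\log N+O(N)$. Fix $\eta\in(0,1/2)$. If $N\le n^{1-\eta}$, then $\psi\le(1-\eta)n\log n+o(n)$. If $N>n^{1-\eta}$ and $n$ is large, then
\begin{align*}
\psi&\le n\log N-(1-2\eta)N\log n\\
&\le n\log\frac n{(1-2\eta)\log n}-n,
\end{align*}
where the last step maximizes over $N>0$. For large $n$, this last bound covers both ranges. Thus $\T(y)\le e^{-\sigma}c^{-1}(1-2\eta)^{-\sigma}$. Let $\eta\to0$ and $c\to c_*$.
\end{proof}

The irrationality exponent $m(\alpha)\in[2,\infty]$ is the supremum of those $m$ for which $|\alpha-p/q|<q^{-m}$ has infinitely many solutions.

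\begin{corollary}
\label{cor:gevrey}
Let $\alpha$ be irrational. For every $\epsilon\ne0$, the sequence $|\epsilon|^n\|h_n\|$ is unbounded. The Gevrey order of the expansion is
\begin{align*}
\limsup_{n\to\infty}\frac{\log\|h_n\|}{n\log n}=\frac{m(\alpha)}2.
\end{align*}
\end{corollary}

\begin{proof}
The first claim follows from \eqref{eq:main} and $L_1\ge\sqrt5$. If $\sigma=1$ or $2\le2\sigma<m(\alpha)$, then $L_\sigma>0$, and \eqref{eq:main} shows that the order is at least $\sigma$. If $2\sigma>m(\alpha)$, then $L_\sigma=0$, and the order is at most $\sigma$.
\end{proof}

\section{Consequence for the Stability Analysis}
\label{sc:pipeline}

The divergence concerns the particular solution of \eqref{eq:abel} selected by the Fourier method. One may instead prescribe another seed function on $[-\tau^*,0]$ and propagate it exactly \cite{kisole}. The stability analysis in \cite{chun} then requires bounds $0<h_l\le\dot h\le h_u<\infty$. Mode locking rules out such bounds for every seed. This is the mechanism identified in \cite{otto,muller}. Theorem~\ref{thm:res} bounds the size of each excluded parameter interval from below.

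For a positive fraction $p/q$ in lowest terms, let $I_{p/q}(\mu)$ be the set of $a\in\R$ for which $g^q(x)=x-2\pi p$ has a real solution. This is the section of the Arnold tongue at coupling $\mu$. We use Arnold's result \cite{arnold83} that its length is $O(\mu^q)$ as $\mu\to0$ with $p/q$ fixed. That result also shows that the exponent $q$ below is optimal.

\begin{theorem}
\label{thm:tongue}
There is an absolute constant $c>0$ such that, for all $0<\mu\le1/2$ and all $p/q>0$ in lowest terms, $I_{p/q}(\mu)$ is an interval of length at least $(c\mu)^q$. If $\epsilon\omega=\mu$ and $\omega\tau_0\in I_{p/q}(\mu)$, then every time-transformation for \eqref{eq:delay} satisfies $\inf_\lambda\dot h(\lambda)=0$.
\end{theorem}

\begin{proof}
All constants in this proof are absolute. On $\R$ we have $1/2\le g'\le3/2$, so $1\le-\partial_ag^q\le2^q$. Each $x$ therefore determines a unique $a=a(x;\mu)$ with $g^q(x)=x-2\pi p$. This function is continuous and periodic in $x$, and its range is $I_{p/q}(\mu)$. Let $w(\mu)$ be the length of this interval. Fix $a$ in the interval and set $D(x):=g^q(x)-x+2\pi p$. Then $\|D\|\le2^qw(\mu)$.

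\emph{Step 1: A bound in $C^1$.} We claim that
\begin{align}
\label{eq:DC1}
\|D\|_{C^1}\ge(c_1\mu)^q/\log(1/\mu).
\end{align}
We may assume $\|D\|_{C^1}\le1/q$. Use the classical averaged coordinate
\begin{align*}
G(x):=\frac1q\sum_{j=0}^{q-1}\Big(g^j(x)+\frac{2\pi jp}q\Big).
\end{align*}
It satisfies $2^{-q}\le G'\le2^q$, $|G''|\le C^q$, and
\begin{align}
\label{eq:G}
G\circ g=G-2\pi p/q+D/q.
\end{align}
Thus $H:=G^{-1}$ satisfies (i) and (ii) in Theorem~\ref{thm:res}, and its error obeys $\|E\|_{C^1}\le C^q\|D\|_{C^1}$.

We verify (iii) by Denjoy's distortion argument. Let $\mathcal J:=[H(\theta),H(\theta+\pi/q)]$. By \eqref{eq:G}, for $0\le j<q$ the endpoints of $G(g^j(\mathcal J))$ are within $1/q$ of those of $[\theta,\theta+\pi/q]-2\pi jp/q$. Modulo $2\pi$, the latter arcs are separated by gaps of length $\pi/q$. Hence the intervals $g^j(\mathcal J)$ are disjoint modulo $2\pi$. The variation of $\log g'$ over a period is at most $\log9$. Each $(g^j)'$ with $j<q$ therefore varies by a factor of at most $9$ on $\mathcal J$, and so does $G'$. Theorem~\ref{thm:res} with $\Gamma=9$ gives \eqref{eq:DC1}.

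\emph{Step 2: A bound in the uniform norm.} If $|\im z|\le1$, then $|\im g(z)|\le2|\im z|$ and $|\mu\sin z|\le1$. Since $D$ has a real zero, it follows that $|D|\le2q$ on $|\im z|\le2^{-q}$. If $\|D\|\le d\le1$, estimating Fourier coefficients gives
\begin{align*}
\|D'\|\le\sum_{k\in\Z}|k|\min\big(d,2qe^{-|k|2^{-q}}\big)\le C^qd\log^2(e/d).
\end{align*}
For $d=(c_2\mu)^q/\log^3(1/\mu)$ with $c_2$ small enough, this contradicts \eqref{eq:DC1}. Hence
\begin{align}
\label{eq:wlog}
w(\mu)\ge(c_3\mu)^q/\log^3(1/\mu).
\end{align}

\emph{Step 3: Removal of the logarithm.} Let $R:=1/(10q)$ and $\mu_1:=e^{-\Lambda q^2}<R$, where $\Lambda$ is a large constant. For $\mu\ge\mu_1$, the denominator in \eqref{eq:wlog} is at most $(\Lambda q^2)^3$ and can be absorbed into $c^q$.

For smaller $\mu$, write the equation for $a(x;\mu)$ as
\begin{align*}
qa-2\pi p+\mu\sum_{j=0}^{q-1}\sin g^j(x)=0.
\end{align*}
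Allow complex parameters with $|\mu|\le R$ and $|qa-2\pi p|\le1/2$. For real $x$, induction gives $|\im g^j(x)|\le j/q$ for $j\le q$. The last term in the equation is then less than $1/2$ in modulus. By Rouch\'e's theorem there is exactly one root $a$ in this disk, so $a(x;\mu)$ extends holomorphically to $|\mu|\le R$.

Choose $x,x'$ with $a(x;\mu_1)-a(x';\mu_1)=w(\mu_1)$, and set
\begin{align*}
f(\mu):=\mu^{-q}\big(a(x;\mu)-a(x';\mu)\big).
\end{align*}
Arnold's result shows that $f$ is holomorphic at $0$. The maximum principle gives $|f|\le R^{-q}$. The Schwarz lemma then gives $|f(\mu)-f(\mu_1)|\le4\mu_1R^{-q-1}$ for $0<\mu\le\mu_1$. On the other hand, $f(\mu_1)\ge c_3^q(\Lambda q^2)^{-3}$ by \eqref{eq:wlog}. If $\Lambda$ is large enough, the first bound is at most half of the second for all $q\ge1$. Hence $w(\mu)\ge\mu^q|f(\mu)|\ge(c\mu)^q$ in this range as well.

Finally, let $a\in I_{p/q}(\mu)$. The analytic map $F:=g^q+2\pi p$ has a periodic set of real fixed points. They are isolated, because $w(\mu)>0$ implies that $F$ is not the identity. For any time-transformation, choose $0\le s_1<s_2$ so that $[y(s_1),y(s_2)]$ contains no fixed point. The iterates of its two endpoints under $F^{-1}$ converge to the same fixed point. By \eqref{eq:abely}, $y(s_2+mq)-y(s_1+mq)\to0$ as $m\to\infty$. Thus $\inf\dot h=0$.
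\end{proof}

\section{Illustrative Examples}
\label{sc:examples}

\subsection{Golden Ratio}
Let $\alpha=(1+\sqrt5)/2$. This ratio has $L_1=\sqrt5$, the smallest possible value, and $|\cot\pi\alpha|\approx0.3888$. Formula \eqref{eq:main} gives
\begin{align*}
\limsup_{n\to\infty}\frac{\log n}n\|h_n\|^{1/n}\approx0.0684\,\omega.
\end{align*}
The coefficients are eventually smaller than $\eta^nn!$ for every $\eta>0$, yet the radius of convergence is zero.

\subsection{The Delay $3+\epsilon\sin5t$}
The numerical examples in \cite{chun} use $\tau_0=3$ and $\omega=5$. Here $\alpha=15/(2\pi)$ is irrational, so the expansion diverges at every nonzero amplitude. This includes $\epsilon=0.01$, where the low-order approximations in \cite{chun} are very accurate. There is no conflict, since accuracy at a fixed order says nothing about the limit $n\to\infty$.

The irrationality exponent is unchanged by inversion and by nonzero rational factors. By Corollary~\ref{cor:gevrey}, the Gevrey order in this example is exactly $m(\pi)/2$. The bound $m(\pi)<7.11$ of \cite{zeilberger} places it between $1$ and $3.56$. A recent preprint \cite{pi2} announces that $m(\pi)=2$, which would make the order equal to $1$.

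\section{Conclusion and Future Work}
\label{sc:conclusion}
For a sinusoidal delay with an irrational ratio of mean delay to period, the perturbative time-transformation exists to all orders and diverges at every nonzero amplitude. Formula \eqref{eq:main} gives its exact upper growth rate. Apart from the scale $\omega$, this rate is determined by the second-order drift $\kappa$, already computed in \cite{chun}, and by the rational approximations of the ratio. The proof also gives a uniform lower bound for the widths of the Arnold tongues when $\epsilon\omega\le1/2$. It uses the fact that $g$ has only two critical points on the cylinder. We leave open the corresponding rate for delays with several harmonics.

\end{document}
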